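# Polynomial-Bond Matrix Product Operator Born Machines without a Spectral Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Tao, Cong, Xu and Zhao (2026) proved that a target satisfying a log-Sobolev inequality with constant $c$ is approximated by a polynomial-bond matrix product operator Born machine (MPO-BM) to KL error $\lambda_{\min}/(2c)+\epsilon$. Their theorem requires the Hamiltonian of the score-matching loss to be local and to have a constant spectral gap, and it is not constructive. We prove the same bound with no assumption on the spectrum whenever $c$ is bounded below, and we construct the approximation in randomized polynomial time. In dimension $D$, the construction needs $\widetilde O(D^2/\epsilon)$ local score queries, compared with the earlier $\widetilde O(D^5/\epsilon^2)$. The main tool is a log-Sobolev inequality for mixed states that gains a von Neumann entropy term with no loss in the constant. We also prove two unconditional $\exp(\Omega(\sqrt D))$ lower bounds on the bond dimension. They show that our guarantee cannot be obtained by approximating the ground energy, and that it can fail if neither $c$ nor the gap is bounded below.

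## 1 Introduction

Born machines describe a probability distribution by a quantum state stored as a tensor network (Han et al., 2018; Glasser et al., 2019). When the state is a matrix product operator (MPO), normalization and marginalization take time polynomial in its bond dimension. The basic approximation question is therefore how large this dimension must be for a given target.

Li et al. (2026) studied this question for score-based variational inference (SBVI). There the loss is the energy of a Hamiltonian $H$ determined by the target and the features (Cai et al., 2024). They approximate the ground state of $H$ by an area law and convert its energy into a KL bound by a log-Sobolev inequality (LSI).

The area law needs a constant spectral gap, which is hard to verify from the target. Their sufficient condition requires $\lambda_{\min}(H)<4c$. Yet $\lambda_{\min}(H)$ grows linearly in the dimension even for an i.i.d. target, unless the features represent it exactly. This leaves three questions. (i) Is the gap needed? (ii) Can the approximation be computed efficiently? (iii) How many score queries does the computation require? Li et al. pose the second as an open problem.

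We begin with an obstruction. Without a gap, reaching the ground energy can require superpolynomial bond dimension, even when $c$ is constant. When $c$ is inverse polynomial, the KL guarantee itself can require it.

We then show that for constant $c$ the KL guarantee holds nevertheless. A mixed state with excess energy is acceptable if it also has entropy, because the entropy can be subtracted from the KL bound. The optimal state for the resulting bound is a Gibbs state at logarithmic inverse temperature, which has a polynomial-bond approximation whatever the spectrum of $H$.

Our contributions are the following.

- We prove two bond-dimension lower bounds that delimit what is possible without a gap (Theorem 3.1).
- We prove an LSI with an entropy gain, valid for every LSI target and every tensor-product feature map (Theorem 3.2).
- For constant $c$, we remove the gap assumption from the main theorem of Li et al., replace its ground energy by a smaller free energy, and give a polynomial-time construction (Theorem 3.4).
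- We reduce the query budget to $\widetilde O(D^2/\epsilon)$, with no knowledge of the ground-space multiplicity (Theorem 3.6).

## 2 Preliminaries

**Notation.** We write $\|\cdot\|_{S^p}$ for Schatten norms. A density operator is a real positive semidefinite (PSD) matrix of unit trace. Its entropy is $S(\rho)=-\operatorname{tr}\rho\log\rho$, and $S(\rho\Vert\rho')=\operatorname{tr}\rho(\log\rho-\log\rho')$. Logarithms are natural. Running time counts real arithmetic operations and draws from standard scalar distributions.

### 2.1 MPO Born machines

An operator on $(\mathbb R^K)^{\otimes D}$ belongs to $\mathrm{MPO}(R)$ if its entries are products $G^{(1)}_{i_1j_1}\cdots G^{(D)}_{i_Dj_D}$ of matrices with at most $R$ rows and columns, the first being a row and the last a column.

Let $\phi:\mathbb R\to\mathbb R^K$ be $C^1$ with $\int\phi\phi^\top=I$, and put $\Phi(x)=\bigotimes_{j=1}^D\phi(x_j)$. A density operator $\rho$ defines the probability density
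$$q_\rho(x)=\Phi(x)^\top\rho\,\Phi(x).$$
This is an MPO-BM of bond dimension $R$ when $\rho\in\mathrm{MPO}(R)$.

### 2.2 Score-based variational inference

The target $p$ is a strictly positive $C^1$ density with score $s=\nabla\log p$. Let $H^1(p)$ be the space of weakly differentiable $f$ with $\int(f^2+|\nabla f|^2)p<\infty$. The target satisfies $LSI(c)$ if
$$\int f^2\log\frac{f^2}{\int f^2p}\;p\le\frac2c\int|\nabla f|^2p\qquad\text{for all }f\in H^1(p).$$
The Hamiltonian of the loss is
$$H=\sum_{j=1}^D\int(2\partial_j\Phi-s_j\Phi)(2\partial_j\Phi-s_j\Phi)^\top dx,$$
where the integrals are assumed finite. Its least eigenvalue is $\lambda_{\min}$, with multiplicity $r$. The map $T\theta=\theta^\top\Phi/\sqrt p$ is an isometry into $L^2(p)$, and
$$\theta^\top H\theta=4\int|\nabla T\theta|^2p.\tag{1}$$
Under $LSI(c)$, Li et al. (2026, Lemma A.2) deduce the certificate
$$D_{\rm KL}(q_\rho\Vert p)\le\frac{\operatorname{tr}(\rho H)}{2c}.\tag{2}$$

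A symmetric matrix $G$ is **$(k,J)$-local** if $G=\sum_{j=1}^DG_j$, where $G_j$ is symmetric, acts on at most $k$ consecutive sites including $j$, and has $\|G_j\|_{S^\infty}\le J$. For $b>0$, its Gibbs state and free energy are
$$\rho_b(G)=\frac{e^{-bG}}{\operatorname{tr}e^{-bG}},\qquad F_b(G)=-\frac1b\log\operatorname{tr}e^{-bG}.$$
In particular, $F_b(H)\le\lambda_{\min}-b^{-1}\log r$.

## 3 Main Results

Our reference point is Theorem 3.6 of Li et al. (2026). It assumes that $K,k,J$ are fixed, that $H$ is $(k,J)$-local with a constant gap, and that $c^{-1}\le\operatorname{poly}(D)$. It concludes that some MPO-BM of bond dimension $\operatorname{poly}(D,1/\epsilon)$ has KL error at most $\lambda_{\min}/(2c)+\epsilon$.

### 3.1 Obstructions in the absence of a gap

**Theorem 3.1 (Lower bounds).** *There are absolute constants $a,c_0,J>0$ such that, for infinitely many $D$, both of the following instances exist. In each, $K=126$, every score component depends on at most five consecutive coordinates, and $H$ is $(3,J)$-local.*

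*(a) The target satisfies $LSI(c_0)$, and every density operator $\rho\in\mathrm{MPO}(R)$ with $\operatorname{tr}(\rho H)\le\lambda_{\min}+D^{-a}$ has $R\ge\exp(\Omega(\sqrt D))$.*

*(b) The target satisfies $LSI(c)$ with $c^{-1}\le D^a$, and every density operator $\rho\in\mathrm{MPO}(R)$ with $D_{\rm KL}(q_\rho\Vert p)\le\lambda_{\min}/(2c)+D$ has $R\ge\exp(\Omega(\sqrt D))$.*

The proof, in Appendix B, encodes the highly entangled spin chain of Movassagh and Shor (2016) as a list of forbidden boxes for neighboring coordinates. The target penalizes these boxes while remaining a Lipschitz image of a Gaussian, which gives the LSI.

By part (a), no gap-free theorem at inverse-polynomial accuracy can be proved through the certificate (2). By part (b), any such theorem must restrict $c$.

### 3.2 Efficient approximation without a gap

#### 3.2.1 From SBVI to a thermal-state problem

We replace (2) by the following inequality, which needs no locality.

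**Theorem 3.2 (LSI with an entropy gain).** *Let $p$ satisfy $LSI(c)$. For every density operator $\rho$ and every $\beta\ge1$,*
$$D_{\rm KL}(q_\rho\Vert p)\le\frac{\operatorname{tr}(\rho H)}{2c}-\frac{S(\rho)}\beta+9D^2K^2e^{-2\beta}.\tag{3}$$

The coefficient of the energy is exactly that of (2). This matters because $\lambda_{\min}$ can be of order $D$, so losing a constant factor would cost order $D$ in the KL bound.

The proof, in Appendix A, has two parts. First, a tensor-product feature space lies almost inside the span of $M=\exp(\operatorname{poly}(D,K,\beta))$ functions with disjoint supports. Second, on such a span, the Schrödinger semigroup dual to (3) has trace at most $1+o(1)$ after time $O(\log\log M)$. The potential in this semigroup may use up the whole LSI constant, so we follow a mixed norm of all $M$ functions together.

**Remark 3.3 (The rate is sharp).** Let $p$ be the standard Gaussian, so that $c=1$, and use the first two Hermite functions as features. Then $H$ is a sum of one-site terms $\operatorname{diag}(0,4)$. For $\rho=\rho_{\beta/2}(H)$,
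$$\frac{S(\rho)}\beta-\frac{\operatorname{tr}(\rho H)}2=\frac D\beta\log(1+e^{-2\beta}).$$
The remainder in (3) must be at least this large. Hence the exponent $2\beta$ is optimal, and a bounded remainder requires $\beta=\Omega(\log D)$.

With $b=\beta/(2c)$, the first two terms on the right of (3) equal
$$\Psi(\rho):=\frac{\operatorname{tr}(\rho H)}{2c}-\frac{S(\rho)}\beta=\frac{F_b(H)}{2c}+\frac{S(\rho\Vert\rho_b(H))}\beta.\tag{4}$$
The bound is therefore minimized by the Gibbs state. For an accuracy $\epsilon\in(0,1)$, we set
$$\beta=\log\frac{6DK}{\sqrt\epsilon},\qquad b=\frac\beta{2c},\tag{5}$$
which makes the remainder in (3) equal to $\epsilon/4$.

#### 3.2.2 Approximation from the exact Hamiltonian

**Theorem 3.4 (Gap-free polynomial-bond approximation).** *Let $p$ satisfy $LSI(c)$, let $H$ be $(k,J)$-local, and let $\epsilon,\delta\in(0,1)$. There is a density operator $\rho\in\mathrm{MPO}(R)$ with*
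$$R\le(2D/\epsilon)^{C(1+J/c)},$$
*where $C$ depends only on $K$ and $k$, such that*
$$D_{\rm KL}(q_\rho\Vert p)\le\frac{F_b(H)}{2c}+\epsilon\le\frac{\lambda_{\min}}{2c}-\frac{\log r}\beta+\epsilon.\tag{6}$$
*Given $c$ and the local terms of $H$, a randomized algorithm outputs such a $\rho$ with probability at least $1-\delta$, in expected time $(2D/\epsilon)^{C(1+J/c)}\log^2(2/\delta)$.*

The proof is in Appendix C.2. The output has the form $YY^\top$ for an MPO $Y$ with $\|Y\|_{S^2}=1$, so it is always a valid model.

**Remark 3.5 (Comparison with the gapped theorem).** For fixed $K,k,J$ and $c=\Omega(1)$, the bond dimension and running time are polynomial. This includes every instance whose gap is certified by Proposition 3.9 of Li et al., because the condition $4c-\lambda_{\min}\ge\gamma_0>0$ forces $c\ge\gamma_0/4$. It also includes their Gaussian and $\phi^4$ chains in every dimension. For these chains $c\ge0.4$, while their gaps were checked numerically only for $D\le8$.

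If $c\to0$ while the gap stays constant, their theorem applies and our bound is not polynomial. Together, the two theorems give polynomial bond dimension whenever $c^{-1}\le\operatorname{poly}(D)$ and *either* $c$ *or* the gap is bounded below. Theorem 3.1(b) shows that one cannot drop both conditions.

#### 3.2.3 Approximation from finitely many queries

We use the access model and estimator of Li et al. Each $s_j$ depends only on a known interval $C_j\ni j$ of at most $k$ coordinates. Let $\Phi_{C_j}=\bigotimes_{i\in C_j}\phi(x_i)$ and
$$h_j=(2\partial_j\Phi_{C_j}-s_j\Phi_{C_j})(2\partial_j\Phi_{C_j}-s_j\Phi_{C_j})^\top.$$
Suppressing identity factors, $H=\sum_j\int h_j$. Let $\pi_j$ be a proposal density that is positive wherever $h_j\ne0$. Draw all $X_{j,i}\sim\pi_j$ independently and set
$$\bar H=\sum_{j=1}^D\frac1m\sum_{i=1}^m\frac{h_j(X_{j,i})}{\pi_j(X_{j,i})}.$$
This uses $B=Dm$ scalar score queries. We assume that
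$$\|h_j/\pi_j\|_{S^\infty}\le\sigma\quad\text{almost surely, for every }j.\tag{7}$$
The bounded-support hypotheses of Li et al. imply (7) with constant $\sigma$. Condition (7) also holds for Hermite features, fixed polynomial scores, and the Gaussian proposals of variance $2$ used in their experiments.

**Theorem 3.6 (Finite-query construction).** *Let $p$ satisfy $LSI(c)$, assume (7), and let $\epsilon,\delta\in(0,1)$. Suppose that*
$$B\ge\frac{24\,\sigma^2D^2}{c^2\epsilon}\,\log\frac{6DK}{\sqrt\epsilon}\,\log\frac{2e}\delta.$$
*Then the algorithm of Theorem 3.4, applied to $\bar H$ with $J=\sigma$ and failure parameter $\delta/2$, outputs a density operator satisfying (6) with probability at least $1-\delta$. The bounds on bond dimension and on running time, once $\bar H$ is formed, hold with $J=\sigma$.*

The proof is in Appendix C.3. Theorem 3.11 of Li et al. asks for $\widetilde O(D^3\Lambda^2/\epsilon^2)$ queries at constant $c$ and gap, where $\Lambda=O(D)$ is the spectral width of $H$. It also requires $r$ to be known and does not compute an MPO. We gain because the Gibbs state minimizes $\Psi$, so unbiased noise in the local terms matters only to second order.

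## 4 Related Work

**Tensor networks and variational inference.** Cai et al. (2024) reduced SBVI to an eigenvalue problem, and Cong et al. (2026) developed a mixed-state MPO method. The guarantees of Li et al. (2026), which rest on the area law of Arad et al. (2023), are the closest to ours. We take the model, the certificate (2) and the local estimator from them. Rohrbach et al. (2020) give direct tensor-train rank bounds for Gaussian densities.

**Log-Sobolev and trace inequalities.** Differentiating a norm with a moving exponent is the method of Gross (1975). The lower bound on a Schrödinger operator from an LSI goes back to Federbush (1969). The time scale $\log\log M$ is familiar from the mixing bounds of Diaconis and Saloff-Coste (1996). Dolbeault et al. (2006) use the duality between trace bounds and entropy inequalities for mixed states on Euclidean space. Milman (2015) derives heat-trace bounds from an LSI under a curvature condition. We are not aware of an earlier form of Theorem 3.2 or Lemma A.1.

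**Gibbs states of spin chains.** MPO approximations were given by Molnár et al. (2015) and Kuwahara et al. (2021). A polynomial-time algorithm at logarithmic inverse temperature appears in arXiv:2612.29316. Shiu and Huang (2026) bound the Rényi entanglement of the purified Gibbs state by a projective-norm estimate, a one-cut analogue of (14) below. We do not claim this polynomial-time approximability as new. We include a short proof, as Lemma C.1, because we need a real PSD output.

## 5 Discussion and Conclusion

**Mixed states.** Li et al. noted that the linear loss ignores the benefit of mixing and asked for guarantees that use it. Theorem 3.2 supplies one. On the instances of Theorem 3.1(a), a polynomial-bond mixed state meets the ground-state KL guarantee to inverse-polynomial accuracy, although no polynomial-bond state reaches the ground energy to that accuracy.

**Limitations.** Our constant $C$ is of order $kK^{2k}$, so the algorithm is a complexity guarantee and is not intended as a practical method. The free-energy term in (6) still depends on how well the features fit the target. The optimal growth of $\log R$ with $J/c$ remains open, although Theorem 3.1(b) shows that it is at least a positive power of $J/c$.

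**Conclusion.** Locality and a dimension-independent LSI suffice for polynomial bond dimension, polynomial running time and a nearly quadratic number of score queries. No spectral gap is required.

## Appendix A. The Log-Sobolev Inequality with an Entropy Gain

### A.1 A trace bound for the perturbed semigroup

In this subsection, $\|\cdot\|$ is the norm of $L^2(p)$. Fix a bounded measurable $g$ with $\int e^gp=1$. On $H^1(p)$, define the closed form
$$\mathfrak a(f,f')=\frac2c\int\nabla f\cdot\nabla f'\,p-\int gff'p,\qquad\mathfrak a(f)=\mathfrak a(f,f).$$
The LSI and Jensen's inequality give
$$\mathfrak a(f)\ge\int f^2\log\frac{f^2}{\|f\|^2e^g}\;p\ge0.\tag{8}$$
Let $A\succeq0$ be the associated self-adjoint operator.

The gradient part of $\mathfrak a$ is a Dirichlet form vanishing on constants, so it generates a Markov semigroup. By the Trotter formula, if $0<\ell\le u\le\ell'$, then
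$$\ell e^{-t\|g\|_\infty}\le e^{-tA}u\le\ell'e^{t\|g\|_\infty}.\tag{9}$$

**Lemma A.1.** *Let $e_1,\dots,e_M\in L^2(p)$ be nonnegative unit vectors with $e_ie_j=0$ for $i\ne j$. For every $\beta>0$,*
$$\sum_{i=1}^M\|e^{-\beta A/2}e_i\|^2\le M^{2e^{-2\beta}}.$$

*Proof.* *Step 1: a mixed norm.* For $\alpha\in(\frac12,1)$, nonnegative functions $u=(u_1,\dots,u_M)$ and a probability vector $w$, put
$$F=\Big(\sum_i\big(w_i^{\alpha-1/2}u_i\big)^{1/\alpha}\Big)^\alpha,\qquad N_\alpha(u)=\max_w\|F\|.$$
Let $\alpha(t)=(1+e^{4t-2\beta})^{-1}$. Then
$$\alpha'=-\vartheta,\quad\text{where }\vartheta:=4\alpha(1-\alpha)\in[0,1].$$
Moreover, $\alpha(\beta/2)=\frac12$ and $1-\alpha(0)\le e^{-2\beta}$.

Suppose that each $u_i(0)$ lies between two positive constants, and let $u_i(t)=e^{-tA}u_i(0)$. We claim that $N_{\alpha(t)}(u(t))$ is nonincreasing on $[0,\beta/2)$.

This function is continuous, being a maximum of a jointly continuous function over a compact simplex. It suffices to show that its upper left Dini derivative is nonpositive at each $t>0$. For this, it is enough to fix a maximizer $w$ at time $t$ and prove $\partial_t\|F\|^2\le0$ there with $w$ held fixed. Discard the indices with $w_i=0$.

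For $t>0$, each $u_i(t)$ lies in the domain of $A$ and is differentiable in $L^2(p)$. By (9), its values stay in a compact subset of $(0,\infty)$. The functions $F$ and $Fy_i^\gamma$ below are smooth functions of $(\alpha,u)$ on that set. They therefore belong to $H^1(p)$, and the chain rules we use are valid.

*Step 2: the optimal weights.* Define
$$y_i=\Big(\frac{w_i^{\alpha-1/2}u_i}F\Big)^{1/\alpha},\qquad\pi_i=\frac{\int F^2y_i\,p}{\|F\|^2}.$$
Then $\sum_iy_i=1$ and $\sum_i\pi_i=1$. Direct differentiation gives
$$\partial_{w_i}\log F=\frac{(\alpha-\frac12)y_i}{w_i},\qquad\partial_{u_i}F=w_i^{\alpha-1/2}y_i^{1-\alpha},\qquad\partial_\alpha\log F=-\sum_iy_i\log\frac{y_i}{w_i}.$$
The first identity yields $\partial_{w_i}\|F\|^2=(2\alpha-1)\|F\|^2\pi_i/w_i$. At a maximizer this is independent of $i$, so $w=\pi$.

Put $\mathcal I=\sum_i\int F^2y_i\log(y_i/\pi_i)\,p$. The other two identities, together with $w_i^{\alpha-1/2}u_i=Fy_i^\alpha$, give
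$$\tfrac12\partial_t\|F\|^2=-\sum_i\mathfrak a\big(Fy_i^{1-\alpha},Fy_i^\alpha\big)+\vartheta\,\mathcal I.\tag{10}$$

*Step 3: the dissipation.* Since $\sum_i\nabla y_i=0$,
$$\sum_i\nabla(Fy_i^{1-\alpha})\cdot\nabla(Fy_i^\alpha)=|\nabla F|^2+\alpha(1-\alpha)F^2\sum_i\frac{|\nabla y_i|^2}{y_i}.$$
Comparing this with its case $\alpha=\frac12$, the IMS localization formula, we obtain
$$\sum_i\mathfrak a\big(Fy_i^{1-\alpha},Fy_i^\alpha\big)=(1-\vartheta)\,\mathfrak a(F)+\vartheta\sum_i\mathfrak a(F\sqrt{y_i}).$$
By (8), $\mathfrak a(F)\ge0$. Applying (8) to each $F\sqrt{y_i}$, whose squared norm is $\pi_i\|F\|^2$, gives
$$\sum_i\mathfrak a(F\sqrt{y_i})\ge\mathcal I+\int F^2\log\frac{F^2}{\|F\|^2e^g}\;p\ge\mathcal I.$$
Hence (10) is nonpositive, which proves the claim.

*Step 4: the endpoints.* Take $w$ uniform and let $t\uparrow\beta/2$. The claim gives
$$\sum_i\|e^{-\beta A/2}u_i(0)\|^2\le N_{\alpha(0)}(u(0))^2.$$
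Both sides are continuous in $u(0)\in L^2(p)^M$, since $|N_\alpha(u)-N_\alpha(v)|\le\sum_i\|u_i-v_i\|$. Approximating $e_i$ by $\min(e_i,n)+1/n$, we may therefore take $u_i(0)=e_i$. Disjointness of the supports gives
$$N_{\alpha(0)}(e)^2=\max_w\sum_iw_i^{2\alpha(0)-1}=M^{2-2\alpha(0)}\le M^{2e^{-2\beta}}.\qquad\blacksquare$$

### A.2 Proof of Theorem 3.2

*Step 1: approximate the features by functions with disjoint supports.* Put $\eta=e^{-2\beta}(DK^D)^{-1/2}$. Choose an $\eta$-net $\{v_l\}$ of the unit sphere in $\mathbb R^K$ with at most $(3/\eta)^K$ points. Partition $\{\phi\ne0\}$ into Borel sets $I_l$ on which $\big|\phi/|\phi|-v_l\big|\le\eta$.

Let $Q$ be the orthogonal projection in $L^2(\mathbb R)$ onto the span of the functions $|\phi|\mathbf 1_{I_l}$. Then
$$\sum_{i=1}^K\|(I-Q)\phi_i\|_{L^2}^2\le\sum_l\int_{I_l}\big|\phi-|\phi|v_l\big|^2\le K\eta^2.$$
Thus $\sum_i\|Q\phi_i\|_{L^2}^2\ge K(1-\eta^2)$. Taking tensor products,
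$$\sum_{i=1}^{K^D}\|(I-Q^{\otimes D})\Phi_i\|_{L^2}^2\le K^D\big(1-(1-\eta^2)^D\big)\le e^{-4\beta}.$$

Division by $\sqrt p$ carries $Q^{\otimes D}$ to a projection $\Pi$ on $L^2(p)$ with $\|(I-\Pi)T\|_{S^2}\le e^{-2\beta}$. The range of $\Pi$ has an orthonormal basis of at most $M=(3/\eta)^{DK}$ nonnegative functions with disjoint supports. Since $A\succeq0$ and $T$ is an isometry, Lemma A.1 gives
$$\|e^{-\beta A/2}T\|_{S^2}\le\|e^{-\beta A/2}\Pi\|_{S^2}+e^{-2\beta}\le M^{e^{-2\beta}}+e^{-2\beta}.$$
Using $\log x\le x-1$ and $\beta\ge1$, we have
$$1+\log M=1+DK\big(\log3+2\beta+\tfrac12\log D+\tfrac D2\log K\big)\le4.5\,\beta D^2K^2.$$
Consequently,
$$\log\|e^{-\beta A/2}T\|_{S^2}^2\le2e^{-2\beta}(1+\log M)\le9\beta D^2K^2e^{-2\beta}.\tag{11}$$

*Step 2: duality.* Write $\rho=\sum_i\rho_i\theta_i\theta_i^\top$ in an orthonormal eigenbasis, and let $f_i=T\theta_i$. By (1),
$$\sum_i\rho_i\,\mathfrak a(f_i)=\frac{\operatorname{tr}(\rho H)}{2c}-\int g\,q_\rho.$$
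The classical Gibbs variational principle, followed by Jensen's inequality for the spectral measure of $A$, gives
$$S(\rho)-\beta\sum_i\rho_i\,\mathfrak a(f_i)\le\log\sum_ie^{-\beta\mathfrak a(f_i)}\le\log\sum_i\langle f_i,e^{-\beta A}f_i\rangle.$$
The last expression is the left side of (11). Hence
$$\int g\,q_\rho\le\frac{\operatorname{tr}(\rho H)}{2c}-\frac{S(\rho)}\beta+9D^2K^2e^{-2\beta}.$$
By the Donsker–Varadhan formula, the supremum of the left side over bounded $g$ with $\int e^gp=1$ is $D_{\rm KL}(q_\rho\Vert p)$. $\blacksquare$

## Appendix B. Proof of Theorem 3.1

We use the following result of Movassagh and Shor (2016) for the two-color Motzkin chain. For large even $n$, there is a Hamiltonian $\sum_{j=1}^{n-1}\mathsf M_j$ on $(\mathbb R^5)^{\otimes n}$ with these properties.

- Each $\mathsf M_j$ is real and PSD, acts on sites $j,j+1$, and comes from a finite list independent of $n$.
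- The kernel is spanned by one unit vector $\psi$, and the gap is at least $n^{-a_0}$ for an absolute constant $a_0$.
- The entanglement entropy of $\psi$ across the middle cut is $\Omega(\sqrt n)$.

All constants in this appendix are absolute.

*Step 1: express the constraints by product vectors.* Give each site the space $\mathbb Rv_0\oplus W$, of dimension $126$. Here $v_0$ is a unit vector, and $W=(\mathbb R^5)^{\otimes3}$ consists of a left, a middle and a right register. The middle registers carry the Motzkin chain. Let $\omega=5^{-1/2}\sum_ue_u\otimes e_u$.

For the bond $(j,j+1)$, list the following vectors in $W\otimes W$, with all choices of standard basis vectors on the unspecified registers.

1. Place $e_u\otimes e_v$ or $(e_u+e_v)\otimes(e_u-e_v)$, for $u\ne v$, on the right register of $j$ and the left register of $j+1$.
2. Place $\omega$ on the middle and right registers of $j$. Place a vector $\zeta$ from a basis of the range of $\mathsf M_j$ on the left and middle registers of $j+1$.

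Every listed vector is a product across the two sites. The two-register vectors in item 1 span $\omega^\perp$. Orthogonality to item 1 therefore means having the form $\xi\otimes\omega$, with $\omega$ on the two registers that meet at the bond.

The inner product of $\xi\otimes\omega$ with a vector from item 2 is $\frac15\langle\xi,e\otimes\zeta\otimes e'\rangle$, where $\zeta$ now occupies the two middle registers. This is the teleportation identity (Bennett et al., 1993). So the orthogonal complement of the list in $W\otimes W$ is
$$\mathcal S_j=\{\xi\otimes\omega:\mathsf M_j\xi=0\}.$$

Only finitely many one-site factors occur in these lists. Scale them down and complete them to vectors $v_1,\dots,v_Q\in W$ with $\sum_{l=0}^Qv_lv_l^\top=I$. Call a pair $(l,l')$ *forbidden at bond $j$* if it indexes a listed product vector or contains $0$. Define
$$P_j=\sum_{(l,l')\text{ forbidden at }j}v_lv_l^\top\otimes v_{l'}v_{l'}^\top,\qquad P=\sum_jP_j.$$
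Then $\ker P_j=\mathcal S_j$. Placing $\psi$ on the middle registers, $\omega$ on every bond, and any unit vectors on the two end registers gives a unit vector $\theta_0\in\ker P$.

Insert an auxiliary site of dimension $126$ between each pair of neighbors, so that $D=2n-1$. Let $P$ act trivially on these sites, and extend $\theta_0$ by placing $v_0$ on them.

*Step 2: a small penalty forces a large bond dimension.* We claim that, for density operators $\rho\in\mathrm{MPO}(R)$,
$$\operatorname{tr}(\rho P)\le n^{-a_0-2}\quad\Longrightarrow\quad\log R=\Omega(\sqrt n).\tag{12}$$
Trace out the auxiliary sites. On each remaining site, apply the channel that tests for $v_0$, outputs a fixed state of $\mathbb R^5$ if it is found, and otherwise keeps the middle register. The resulting state $\rho'$ has operator Schmidt rank at most $R$ across the middle cut.

The pullback of $\mathsf M_j$ under these channels is PSD and vanishes on $\ker P_j$, so it is at most $CP_j$. The gap then gives $1-\psi^\top\rho'\psi\le Cn^{-2}$, and hence $\|\rho'-\psi\psi^\top\|_{S^2}^2\le2Cn^{-2}$.

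Let $\nu_i$ be the squared Schmidt coefficients of $\psi$. Those of the operator $\psi\psi^\top$ are $\nu_i\nu_{i'}$. By the Eckart–Young theorem, the largest $R$ of these products sum to at least $1-2Cn^{-2}$. They involve at most $R$ values of $i$, so the same holds for the largest $R$ of the $\nu_i$. The entanglement entropy is therefore at most $\log R+2Cn^{-1}\log5+\log2$. This proves (12).

*Step 3: features and target.* Let $0<\eta\le\frac14$. Choose disjoint closed intervals $I_1,\dots,I_Q\subset[1,2]$ and smooth $L^2$-normalized functions $\chi_l$ supported on them. We arrange that $\int(2\chi_l'+x\chi_l)^2$ has the same value $E$ for every $l\ge1$. To do so, multiply each function by a cosine of suitable frequency and renormalize. The integral is continuous and unbounded in the frequency.

Let $I_0=[-\frac12,\frac12]$, and fix a smooth cutoff $\kappa$ supported on $I_0$ and equal to $1$ on $[-\frac14,\frac14]$. Let $\chi_0$ be the normalization of $\kappa(z)e^{-z^2/(4\eta^2)}$. The feature map $\phi=\sum_{l=0}^Q\chi_lv_l$ is orthonormal.

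Choose smooth compactly supported functions $\mu_j:\mathbb R^2\to[-1,0]$ from a fixed finite list. We require $\mu_j=-1$ near $I_l\times I_{l'}$ when $(l,l')$ is forbidden at $j$, and $\mu_j=0$ near the other boxes. Order the coordinates as $x_1,z_1,x_2,\dots,z_{n-1},x_n$, and let $p$ be the law of
$$x\sim\mathcal N(0,I_n),\qquad z_j=\mu_j(x_j,x_{j+1})+\eta\,\gamma_j,$$
where the $\gamma_j$ are independent standard Gaussians.

Each score component depends on at most five consecutive coordinates. The map $(x,\gamma)\mapsto(x,z)$ is Lipschitz uniformly in $n$ and $\eta$. The Gaussian LSI therefore gives $LSI(c_0)$ for $p$.

*Step 4: the Hamiltonian.* The support of $\Phi$ lies in disjoint boxes indexed by $\mathbf l\in\{0,\dots,Q\}^D$. Put $V_{\mathbf l}=\bigotimes_iv_{l_i}v_{l_i}^\top$, and let $N(\mathbf l)$ count the bonds whose pair of $x$-labels is forbidden. Then
$$I=\sum_{\mathbf l}V_{\mathbf l},\qquad P=\sum_{\mathbf l}N(\mathbf l)V_{\mathbf l},\qquad H=\sum_{\mathbf l}\mathcal E(\mathbf l)V_{\mathbf l}.$$
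Every $\mu_j$ is constant near each box, so $\mathcal E(\mathbf l)$ is a sum of the following contributions.

- A coordinate $x_j$ with label $l$ contributes $\int(2\chi_l'+x\chi_l)^2$. This is $E$ for $l\ge1$ and is nonnegative for $l=0$.
- A coordinate $z_j$ with label $l$ contributes $\int\big(2\chi_l'+\eta^{-2}(z-\mu_j)\chi_l\big)^2$. For $(l,\mu_j)=(0,0)$, this is a number $E_*\le8\|\kappa'\|_\infty^2$. Otherwise $z-\mu_j\ge\frac12$ on $I_l$, and integration by parts gives the lower bound $\frac1{4\eta^4}-\frac2{\eta^2}\ge\frac1{8\eta^4}$.

Each contribution is $O(\eta^{-4})$ and depends on at most three consecutive labels. Thus $H$ is $(3,O(\eta^{-4}))$-local.

Choose a constant $\eta_0\le\frac14$ such that $1/(8\eta^4)\ge E_*+2E+1$ for all $\eta\le\eta_0$. Every $x$-label equal to $0$ belongs to a forbidden bond, and each bond has two $x$-labels. Hence
$$\mathcal E(\mathbf l)\ge nE+(n-1)E_*+N(\mathbf l).$$
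If $V_{\mathbf l}\theta_0\ne0$, then $N(\mathbf l)=0$ and all $z$-labels are $0$, so equality holds. It follows that
$$\lambda_{\min}=nE+(n-1)E_*=O(D),\qquad H-\lambda_{\min}I\succeq P.$$
Taking $\eta=\eta_0$ and applying (12) proves (a).

*Step 5: the KL bound.* The density $q_\rho$ gives box $\mathbf l$ probability $\operatorname{tr}(\rho V_{\mathbf l})$. Its differential entropy is at most $D\log3$, since it is supported on $[-\frac12,2]^D$. On box $\mathbf l$, we have $-\log p\ge N(\mathbf l)/(8\eta^2)-D\log(1/\eta)$. Therefore
$$D_{\rm KL}(q_\rho\Vert p)\ge\frac{\operatorname{tr}(\rho P)}{8\eta^2}-D\log\frac3\eta.$$
Take $\eta=n^{-a_0-3}$. If the left side is at most $\lambda_{\min}/(2c_0)+D=O(D)$, then the hypothesis of (12) holds for large $n$.

Finally, dilate every coordinate by $\eta^{-2}$, in both the target and the features. This multiplies $H$ and the LSI constant by $\eta^4$. It leaves KL divergences and $\lambda_{\min}/(2c)$ unchanged. The new Hamiltonian is $(3,O(1))$-local and $c^{-1}=O(\eta^{-4})$ is polynomial in $D$, which proves (b). $\blacksquare$

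## Appendix C. Construction and Finite-Query Guarantees

### C.1 Constructing the Gibbs state

**Lemma C.1.** *Let $G$ be $(k,J)$-local, let $b>0$, and let $\tau,\delta\in(0,1)$. Put $R=(2D/\tau)^Ce^{CbJ}$ for a suitable $C=C(K,k)$. In expected time $R\log^2(2/\delta)$, a randomized algorithm outputs a density operator $\rho=YY^\top\in\mathrm{MPO}(R)$ such that $\|\rho-\rho_b(G)\|_{S^1}\le\tau$ with probability at least $1-\delta$.*

*Proof.* *Step 1: a random product operator.* Group the sites into $n=\lceil D/k\rceil$ consecutive blocks of length $k$, the last possibly shorter. If $n=1$, compute directly. Otherwise write $G=\sum_{i<n}U_i$, where $U_i$ acts on blocks $i,i+1$ and has norm at most $g=2kJ$.

Expanding in matrix units on block $i$ gives
$$-U_i=g\sum_{e=1}^{K^{2k}}O_{i,e},$$
where each $O_{i,e}$ is a tensor product of two real contractions. Put $\Gamma=gK^{2k}$ and $t=b/2$.

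We use the Poisson representation of the exponential (see Aizenman and Nachtergaele, 1994). Independently for each bond, let $\omega_i$ be a Poisson process on $[0,t]$ in which each $O_{i,e}$ arrives at rate $g$. Let $f(\omega)$ be the time-ordered product of all arrivals. Then
$$f(\omega)=\bigotimes_{i=1}^nf_i(\omega_{i-1},\omega_i),\qquad X:=\mathbb Ef=e^{-t\Gamma(n-1)}e^{-tG},\tag{13}$$
where $f_i$ is the ordered product of the factors on block $i$, and $\omega_0,\omega_n$ are empty.

*Step 2: conditional expectations.* For a set $\mathcal B$ of bonds, put $G_{\mathcal B}=G-\sum_{i\in\mathcal B}U_i$. The matrix $\mathbb E[f\mid\omega_{\mathcal B}]$ is $e^{-t\Gamma(n-1-|\mathcal B|)}$ times a product of contractions and factors $e^{-t_lG_{\mathcal B}}$ with $\sum_lt_l=t$.

Hölder's inequality with Schatten exponents $2t/t_l$ bounds the $S^2$ norm of this product by
$$(\operatorname{tr}e^{-2tG_{\mathcal B}})^{1/2}\le e^{tg|\mathcal B|}(\operatorname{tr}e^{-2tG})^{1/2}.$$
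Since $g\le\Gamma$, we obtain
$$\big\|\mathbb E[f\mid\omega_{\mathcal B}]\big\|_{S^2}^2\le e^{2b\Gamma|\mathcal B|}\|X\|_{S^2}^2.\tag{14}$$

*Step 3: sample each bond separately.* Draw $L=\lceil1152\,ne^{2b\Gamma}/\tau^2\rceil$ independent copies of each $\omega_i$, and set
$$\widehat X=L^{-(n-1)}\sum_{l_1,\dots,l_{n-1}=1}^Lf\big(\omega_1^{l_1},\dots,\omega_{n-1}^{l_{n-1}}\big).$$
By (13), this is an MPO on the blocks with bond dimension $L$. Its cores consist of at most $nL^2$ matrix products, each of expected length at most $b\Gamma$.

Let $f=\sum_{\mathcal B}f_{\mathcal B}(\omega_{\mathcal B})$ be the orthogonal decomposition of Hoeffding (1948). In $\widehat X$, the component $f_{\mathcal B}$ is replaced by an average of $L^{|\mathcal B|}$ mutually orthogonal copies. Also, $f_{\mathcal B}$ is an orthogonal component of $\mathbb E[f\mid\omega_{\mathcal B}]$. Thus (14) gives
$$\frac{\mathbb E\|\widehat X-X\|_{S^2}^2}{\|X\|_{S^2}^2}\le\sum_{\mathcal B\ne\emptyset}\Big(\frac{e^{2b\Gamma}}L\Big)^{|\mathcal B|}\le\frac{2ne^{2b\Gamma}}L\le\frac14\Big(\frac\tau{12}\Big)^2.$$

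*Step 4: normalize and amplify.* Let $Y=\widehat X/\|\widehat X\|_{S^2}$, using the normalized identity if $\widehat X=0$, and let $Y_*=X/\|X\|_{S^2}$. By Markov's inequality, $\|Y-Y_*\|_{S^2}\le\tau/6$ with probability at least $3/4$.

Generate $O(\log(2/\delta))$ independent candidates. Select one that is within $\tau/3$ of more than half of them, or any candidate if none qualifies. Norms and distances are computed by MPO contraction. With probability at least $1-\delta$, more than half of the candidates are within $\tau/6$ of $Y_*$. The selected $Y$ is then within $\tau/2$ of $Y_*$.

Since $Y_*Y_*^\top=\rho_b(G)$, on this event
$$\|YY^\top-\rho_b(G)\|_{S^1}\le2\|Y-Y_*\|_{S^2}\le\tau.$$
After the blocks are split into sites, $YY^\top$ has bond dimension at most $L^2K^{2k}$. $\blacksquare$

### C.2 Proof of Theorem 3.4

Use the parameters (5), and put
$$\tau=\Big(\frac\epsilon{8DK(1+J/c)}\Big)^2.$$
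Suppose that two density operators satisfy $\|\rho-\rho'\|_{S^1}\le\tau$. The continuity bound of Audenaert (2007) gives $|S(\rho)-S(\rho')|\le\frac\tau2D\log K+\mathrm h(\tau/2)$, where the binary entropy satisfies $\mathrm h(x)\le\sqrt{2x}$. Since $\|H\|_{S^\infty}\le DJ$ and $\beta\ge1$,
$$|\Psi(\rho)-\Psi(\rho')|\le\frac{\tau DJ}{2c}+\tau D\log K+\sqrt\tau\le\frac\epsilon4.\tag{15}$$

Apply Lemma C.1 to $G=H$. When it succeeds, Theorem 3.2, (15) and (4) give
$$D_{\rm KL}(q_\rho\Vert p)\le\Psi(\rho)+\frac\epsilon4\le\Psi(\rho_b(H))+\frac\epsilon2=\frac{F_b(H)}{2c}+\frac\epsilon2.$$
The second inequality in (6) follows from $F_b(H)\le\lambda_{\min}-b^{-1}\log r$. Finally, $e^{CbJ}=(6DK/\sqrt\epsilon)^{CJ/(2c)}$ and $1+J/c\le e^{J/c}$. These give the stated bond dimension and running time after enlarging $C$. $\blacksquare$

### C.3 Proof of Theorem 3.6

By (7), both $H$ and $\bar H$ are $(k,\sigma)$-local. Write $\Delta=\bar H-H=\sum_j\Delta_j$, where the local errors $\Delta_j$ are independent and centered. Each local sample has rank one, so its Frobenius norm, before tensoring with identities, is at most $\sigma$. It follows that $\mathbb E\|\Delta_j\|_{S^\infty}^2\le\sigma^2/m$.

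*Step 1: a convex upper bound.* For symmetric $X$, write $\rho_X=\rho_b(H+X)$ and
$$f(X)=S(\rho_0\Vert\rho_X)=\log\operatorname{tr}e^{-b(H+X)}-\log\operatorname{tr}e^{-bH}+b\operatorname{tr}(\rho_0X).$$
This function is nonnegative and convex, with $f(0)=0$ and $\nabla f(X)=b(\rho_0-\rho_X)$. Put $Z=f(2\Delta)$. By convexity,
$$S(\rho_\Delta\Vert\rho_0)=\langle\nabla f(\Delta),\Delta\rangle-f(\Delta)\le f(2\Delta)-2f(\Delta)\le Z.\tag{16}$$

*Step 2: the mean.* For symmetric $X$ and $V$,
$$\operatorname{tr}\big((\rho_X-\rho_{X+V})V\big)\le b\|V\|_{S^\infty}^2.\tag{17}$$
Indeed, with $\varrho=\rho_{X+uV}$, Duhamel's formula and Hölder's inequality give
$$-\frac d{du}\operatorname{tr}(\varrho V)=b\int_0^1\operatorname{tr}(\varrho^yV\varrho^{1-y}V)\,dy-b(\operatorname{tr}\varrho V)^2\le b\|V\|_{S^\infty}^2.$$

Both $\rho_0$ and $\rho_{2\Delta-2\Delta_j}$ are independent of the centered matrix $\Delta_j$. Set $v=8b^2\sigma^2D/m$. Convexity and (17) yield
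$$\mathbb EZ\le\mathbb E\langle\nabla f(2\Delta),2\Delta\rangle=b\sum_j\mathbb E\operatorname{tr}\big((\rho_{2\Delta-2\Delta_j}-\rho_{2\Delta})\,2\Delta_j\big)\le\frac{4b^2\sigma^2D}m=\frac v2.$$

*Step 3: concentration.* Let $Z_i$ be the infimum of $Z$ over the $i$th of the $Dm$ samples, with the others fixed. Each sample is a PSD matrix of norm at most $\sigma$, so replacing it changes $\Delta$ by at most $\sigma/m$ in norm. Convexity and the quantum Pinsker inequality give
$$0\le Z-Z_i\le\frac{2b\sigma}m\|\rho_0-\rho_{2\Delta}\|_{S^1}\le\frac{2b\sigma}m\sqrt{2Z}.$$
Hence $\sum_i(Z-Z_i)^2\le vZ$.

For any nonnegative function of independent variables with this property,
$$\Pr\{Z\ge\mathbb EZ+t\}\le\exp\Big(-\frac{t^2}{2v\,\mathbb EZ+vt}\Big)$$
(Maurer, 2006; Boucheron et al., 2009). Take $t=2v\log(2e/\delta)$. Then $Z\le3v\log(2e/\delta)$ with probability at least $1-\delta/2$. On this event, (4), (16) and the assumed budget give
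$$\Psi(\rho_b(\bar H))-\frac{F_b(H)}{2c}\le\frac Z\beta\le\frac{6\beta\sigma^2D}{c^2m}\log\frac{2e}\delta\le\frac\epsilon4.$$

*Step 4: conclusion.* Apply Lemma C.1 to $\bar H$ with failure probability $\delta/2$, using the $\tau$ of Appendix C.2 with $J=\sigma$. When both random steps succeed, (15) and Theorem 3.2 give
$$D_{\rm KL}(q_\rho\Vert p)\le\frac{F_b(H)}{2c}+\frac{3\epsilon}4.\qquad\blacksquare$$
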